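# Which Least-Squares Vector Autoregressions Have a Causal Interpretation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the least-squares nonlinear vector autoregressions (VARs) that never report an effect where there is none. The shock is observed and i.i.d., and there are at least two other variables. The regressors form a fixed finite set, include $H$ linear lags and are continuous in the shocks. Errors are simulated independently of the current shock, by Gaussian draws, resampling or a similarly consistent rule. Under regularity conditions, the population responses of unaffected variables vanish up to horizon $H$ in every economy if and only if the VAR is *backshifted*. This means that the last $H$ lags enter linearly, their slopes depend only on an older discrete state, and the shock terms satisfy an explicit closure condition. Every such VAR equals a local projection up to horizon $H$. A regressor that is a nonaffine function of last period's endogenous variables produces a spurious effect by horizon one in some economy, even after averaging over histories and adding further regressors.

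## 1 Introduction

To let the effect of an observed shock $X_t$ vary with economic conditions, macroeconomists often fit a nonlinear VAR

$$Y_t = B\,\phi(X_t,X_{t-1},Y_{t-1},\dots,X_{t-p},Y_{t-p})+u_t \tag{1}$$

and simulate it forward (Koop, Pesaran and Potter, 1996). Threshold and smooth-transition VARs with given transition functions have this form, as do VARs with interaction, polynomial, spline or censored terms. The main alternative is a local projection (LP; Jordà, 2005), which regresses $Y_{t+h}$ on transformations of $X_t$ and their interactions with the past.

When $\phi$ is linear, the two methods have the same estimand up to the lag order (Plagborg-Møller and Wolf, 2021). This estimand averages causal effects even in a nonlinear economy (Rambachan and Shephard, 2025; Kolesár and Plagborg-Møller, 2025). Jordà (2026) observed that no general VAR counterpart of nonlinear LPs is apparent.

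Winkler (2026) shows by example that conventional state-dependent VARs can leave the convex hull of the true effects. For a binary state, he recovers the LP estimand with a "backshifted" estimator. It chains $h+1$ separately estimated VARs, each conditioning on the pre-shock state. This leaves open whether a more flexible VAR would avoid the problem, and which single recursive models share the causal interpretation of LPs.

I answer both questions for the class (1), fitted by least squares. The shock is i.i.d., $Y_t$ has at least two components, and the regressors include $H$ linear lags and are continuous in the shocks. Errors are simulated independently of the current shock. Section 3 gives the remaining regularity conditions. There are three results, all about population responses up to horizon $H$.

First, I find every VAR that *preserves the null*, meaning that it reports a zero response for any variable on which the shock has no effect at all. Such a VAR must be backshifted in a sense defined below, and its responses then equal those of an LP (Theorem 1). A VAR in this class therefore either reproduces an LP in every economy or reports a spurious effect in some economy.

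Second, I consider responses averaged over histories and shock sizes, and allow regressors to be added. A function of lagged endogenous variables can appear in a VAR that preserves the null on average if and only if it is affine in the last $H$ lags (Theorem 2). No enlargement repairs a conventional threshold, smooth-transition or quadratic VAR. The positive half of this result gives a single model whose averaged responses match LPs with continuous or multidimensional states.

Third, I find every VAR whose responses, at each history and shock size, stay in the convex hull of the true effects. These are the backshifted VARs that reproduce an LP interacting the shock with a discrete state (Theorem 3).

*Literature.* The closest paper is Winkler (2026), from whom I take the idea of backshifting and the convex-hull criterion. The sufficiency proofs adapt the iterated-projection argument used there and in Plagborg-Møller and Wolf (2021). The main contribution here is necessity.

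Models with linear propagation and transformed shocks appear in Kilian and Vigfusson (2011) and Gonçalves et al. (2021). Gouriéroux and Lee (2023) equate iterated and direct nonlinear responses when the Markov model is correct. Kolesár and Plagborg-Møller (2025) show by example that nonlinear specifications can put negative weights on marginal effects. Gonçalves et al. (2024, 2026), David et al. (2026) and You (2026) study what nonlinear LPs recover. None of these papers classifies the VARs that remain causal under misspecification.

The mechanism is related to the g-null paradox in biostatistics, in which iterating parametric one-step models leads to rejection of a true causal null (Robins and Wasserman, 1997; McGrath, Young and Hernán, 2022).

*Outline.* Section 2 presents an example. Section 3 defines the estimands and backshifted VARs. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

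## 2 Running Example and Preview of Main Results

A state-dependent VAR can get the sign wrong even when its conditional mean and its state transitions are both correct.

**Example.** Let $X_t$ be bounded, and let

$$Y_{1,t}=V_{t-1}+\tau X_{t-1}+\xi_t,\qquad Y_{2,t}=\sigma_t(V_t+cX_t).$$

The sequences $X_t,V_t,\xi_t,\sigma_t$ are i.i.d., mutually independent and square integrable. The noise $\xi_t$ has mean zero, $\sigma_t$ is a fair random sign, and $V_t+cX_t>0$. The effect of $X_t$ on $Y_{1,t+1}$ is $\tau$ in every realization.

Define the state $S_t=\mathbb I[Y_{2,t}>0]$. Since $|Y_{2,t}|=V_t+cX_t$,

$$Y_{1,t}=(2S_{t-1}-1)Y_{2,t-1}+(\tau-c)X_{t-1}+\xi_t,$$

and $Y_{2,t}$ has mean zero given $X_t$ and the past. A threshold VAR therefore has the correct conditional mean. With symmetric errors it also assigns each state its true probability of one half.

In the simulated VAR, however, the shock does not move $Y_{2,t}$. The reported effect on $Y_{1,t+1}$ is $\tau-c$ at every history and shock size. If $c>\tau>0$, the sign is reversed. The LP gives $\tau$.

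The VAR controls for $|Y_{2,t}|$, a quantity that the shock moves, and then fails to reproduce that movement. Least squares forces the simulated impact response of $Y_{2,t}$ to match the data, but it does not do so for a nonlinear function of $Y_{2,t}$. Section 4 shows that this difficulty is general and determines when it is absent.

## 3 Nonlinear Local Projections and Vector Autoregressions

### 3.1 Econometric Framework

Fix a horizon $H\ge1$ and a dimension $n\ge2$. An *economy* $P$ generates $Y_t\in\mathbb R^n$ through a measurable structural function

$$Y_t=\psi(X_t,U_t,X_{t-1},U_{t-1},\dots),$$

where the unobserved vectors $U_t$ are i.i.d. and independent of the shocks. Variable $i$ is *unaffected* if $\psi_i$ depends on the $U$'s alone. Let $\mathcal F_t$ denote the information in $(X_s,Y_s)_{s\le t}$.

**Assumption 1.** The shocks are i.i.d. with a fixed law $F$ that has mean zero, variance one and finite moments of all orders. Its density is positive on an open interval $I$ and zero elsewhere. In every economy, $Y_t$ has finite moments of all orders, and every finite stretch of data has an almost everywhere positive density on the corresponding power of $I\times\mathbb R^n$.

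Economies are thus stationary and ergodic, and their finite stretches have the same null sets. Identities between functions of the data are meant almost everywhere.

A *feature* is a Borel function of a finite stretch of data that is bounded in absolute value by a polynomial and is continuous in its shock arguments. It may be discontinuous in the $Y$'s.

For a function $g$ of $(X_t,\mathcal F_{t-1})$, let $D_tg$ be $g$ minus its integral over $X_t$ with respect to $F$. A *shock feature at date $t$* is a feature $a$ of $(X_t,\mathcal F_{t-1})$ with $D_ta=a$. Examples are $X_t$, $X_t^2-1$ and $\mathbb I[Y_{1,t-1}>0]X_t$. In every economy, a shock feature at date $t$ has mean zero given $\mathcal F_{t-1}$.

### 3.2 The LP and VAR Estimands

Write $\Pi^P_{\mathcal M}$ for the least-squares projection on a space $\mathcal M$ under $P$, and date the shock at zero. Given a finite-dimensional space $\mathcal A_0$ of shock features at date zero, the *LP response* is $\Pi^P_{\mathcal A_0}Y_h$. A state-dependent LP corresponds to the span of the entries of $f(S_{-1})X_0$.

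Let $W_{t-1}$ collect the last $p$ observations. A *VAR* consists of a regressor space and a rule for drawing errors.

**Assumption 2.** The regressor space $\mathcal V_t$ is a finite-dimensional space of features of $(X_t,W_{t-1})$, consisting of the same functions at every date. It contains the constants, $X_t,\dots,X_{t-H}$ and the entries of $Y_{t-1},\dots,Y_{t-H}$.

The fitted mean is $m_t=\Pi^P_{\mathcal V_t}Y_t$, and the residual is $u_t=Y_t-m_t$. The VAR is simulated by drawing $X_t\sim F$ and an error from a law $\nu_P(\cdot\mid W_{t-1})$, independently given the past, and adding the error to $m_t$.

Write $P_k\to P$ if the laws of $(X_t,Y_t,W_{t-1})$ converge in total variation and each absolute moment is bounded in $k$.

**Assumption 3.** (i) The law $\nu_P(\cdot\mid w)$ has a density and mean zero, and each of its absolute moments is bounded by a polynomial in $w$. (ii) Suppose that $P_k\to P$ and that, under $P$, the residual is $N(0,I_n)$ and independent of $W_{t-1}$. Then $\nu_{P_k}(\cdot\mid w)\to N(0,I_n)$ in total variation for almost every $w$, and the bounds in (i) hold uniformly in $k$.

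Gaussian errors with the residual covariance matrix satisfy Assumption 3, because the least-squares coefficients converge. Resampled centered residuals also do, because translation is continuous in $L^1$. Both rules may be applied separately within finitely many regimes defined by $W_{t-1}$.

Let $\mathbb E^*$ denote expectation in the simulated VAR. Define

$$\mathcal R_Pg=\mathbb E^*[g\mid X_0,\mathcal F_{-1}]-\mathbb E^*[g\mid\mathcal F_{-1}],\qquad R_h=\mathcal R_PY_h=\mathcal R_Pm_h .$$

Thus $R_h$ is the generalized impulse response of Koop, Pesaran and Potter (1996), a function of the shock and the history. Set $R_h=0$ for $h<0$.

### 3.3 Backshifted VARs

For $0\le K\le H$, call a VAR *$K$-backshifted* if there is a finite-dimensional space $\mathcal A_t$ of shock features at date $t$, consisting of the same functions at every date, with three properties.

- **(B1)** $\mathcal A_{t-k}\subseteq\mathcal V_t$ for $0\le k\le K$.
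- **(B2)** Every $\phi\in\mathcal V_t$ can be written as
$$\phi=\sum_{k=0}^K\alpha_k+\sum_{k=1}^K\gamma_k'Y_{t-k}+d,$$
where $\alpha_k\in\mathcal A_{t-k}$, and $d$ and the entries of $\gamma_k$ are $\mathcal F_{t-K-1}$-measurable features.
- **(B3)** Multiplication by any entry of $\gamma_k$ maps $\mathcal A_{t-l}$ into itself for $k\le l\le K$.

Applying $D_t$ to (B2) and using (B1) shows that $\mathcal A_t=D_t\mathcal V_t$. In particular, $X_t\in\mathcal A_t$.

The slopes of a backshifted VAR take finitely many values and do not depend on the shocks. To see this, let $\gamma$ be an entry of some $\gamma_k$. By (B3), all the functions $\gamma^lX_{t-K}$, $l\ge0$, lie in one finite-dimensional space. Hence $\gamma$ is a root of a fixed nonzero polynomial and takes finitely many values. Being continuous in the shocks, it is constant in them.

The simplest $H$-backshifted VAR has constant slopes:

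$$Y_t=c+\sum_{k=1}^H\Phi_kY_{t-k}+\sum_{k=0}^HB_ka_{t-k}+u_t, \tag{2}$$

where $a_t$ is any vector of shock features that includes $X_t$. Propagation can also be state-dependent. For $S_t=\mathbb I[Y_{1,t}>0]$, one may replace $\Phi_k$ by $\Phi_k(S_{t-H-1})$, provided that $a_t$ interacts $X_t$ with every possible path of $(S_{t-1},\dots,S_{t-H})$. Each of these is a single recursive model.

## 4 Causal Interpretation of Nonlinear Vector Autoregressions

### 4.1 The Classification

A VAR *preserves the null* if, in every economy, $R_{i,h}=0$ for every unaffected variable $i$ and every $h\le H$. Any response that is a weighted average of true effects has this property, even if some weights are negative.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) The VAR preserves the null.*

*(b) There is a finite-dimensional space $\mathcal A_0$ of shock features such that $R_h=\Pi^P_{\mathcal A_0}Y_h$ in every economy and for every $h\le H$.*

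*(c) The VAR is $H$-backshifted.*

The proof is in Appendices A–C.

Model (2) gives every LP that includes $X_0$ a single VAR counterpart. Theorem 1 adds that a null-preserving VAR can estimate nothing other than an LP up to horizon $H$.

The theorem also shows that state-dependent propagation is expensive. If the slope on $Y_{t-1}$ switches with $\mathbb I[Y_{1,t-H-1}>0]$, then (B3) makes $\mathcal A_0$ closed under multiplication by $H$ consecutive state indicators. This forces $\dim\mathcal A_0\ge2^H$.

### 4.2 Averaged Responses

Applied work often averages responses over the histories in a regime. Say that a VAR *preserves the null on average* if, in every economy, $\mathbb E_P[X_0R_{i,h}]=0$ for every unaffected variable $i$ and every $h\le H$. This restricts only one number per horizon. If that number is nonzero, then for any partition into regimes, some regime's average response is nonzero at some shock size.

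**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal G$ be a finite set of features of $Y_{t-1},Y_{t-2},\dots$ alone. Among VARs satisfying Assumptions 2–3, with any lag order, the following are equivalent.*

*(a) Some VAR whose regressors include $\mathcal G$ preserves the null on average.*

*(b) For every finite-dimensional space $\mathcal A_0$ of shock features, some VAR whose regressors include $\mathcal G$ satisfies $\Pi^P_{\mathcal A_0}R_h=\Pi^P_{\mathcal A_0}Y_h$ in every economy and for every $h\le H$.*

*(c) Every $g\in\mathcal G$ has the form $\sum_{k=1}^H\gamma_k'Y_{t-k}+d$, where $\gamma_k$ and $d$ are features of the $Y$'s dated $t-H-1$ or earlier.*

The proof is in Appendix D.

Averaging thus permits continuous states in the slopes, but the states must still be backshifted. Taking $H=1$ shows that a member of $\mathcal G$ that is nonaffine in $Y_{t-1}$ causes a failure by horizon one. A threshold VAR whose state is $\mathbb I[Y_{1,t-\ell}>c]$, with $\ell\ge2$, can be repaired up to horizon $\ell-1$ and no further. If (a) holds for every $H$, all members of $\mathcal G$ are affine.

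### 4.3 The Convex Hull of Effects

An *effect* on $Y_{i,h}$ is a difference quotient of $Y_{i,h}$ in $X_0$, holding the other arguments of $\psi$ fixed. A VAR *stays in the convex hull* if the following holds for every economy, variable $i$ and $h\le H$: any closed interval that contains all effects on $Y_{i,h}$ also contains almost all difference quotients of $R_{i,h}$ in $X_0$.

**Theorem 3.** *Under Assumptions 1–3, a VAR stays in the convex hull if and only if it is $H$-backshifted with*

$$\mathcal A_0=\operatorname{span}\{\mathbb I[S_{-1}=s]X_0:\ s=1,\dots,J\}$$

*for a finite-valued state $S_{-1}$ that is a function of $W_{-1}$.*

The proof is in Appendix E.

*Practical implications.* A researcher who wants a nonlinear predictor $g(Y_{t-1})$ can add $g(Y_t)$ to (2) as a further variable with its own linear equation. Its response is then obtained by projection, and the enlarged system matches the LP up to horizon $H$. The enlarged vector has no joint density, but the argument of Appendix A needs none for model (2).

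**Example (continued).** Add $|Y_{2,t}|$ as a variable. Its estimated impact response is $c$, so the reported effect on $Y_{1,t+1}$ becomes $(\tau-c)+c=\tau$.

### 4.4 Discussion: How Far Do the Results Reach?

The theorems concern guarantees that hold across economies. A nonlinear VAR whose entire transition law is correct gives correct responses, and it can answer questions that a given LP cannot. The theorems also do not measure the bias in a particular application, although the example shows that it can be arbitrarily large.

The classification does not cover estimated thresholds, weighted or likelihood-based estimators, or latent or separately modeled regimes. It also excludes regressors that jump in the shock and error laws that depend on the current shock. The example does apply to any estimator that recovers a correctly specified conditional mean, as long as errors are drawn independently of the current shock.

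## 5 Conclusion

Within the least-squares class studied here, preserving the null, equaling an LP and being backshifted are the same property up to horizon $H$. Winkler's idea of conditioning on pre-shock states is therefore necessary, and adding flexibility to a conventional state-dependent VAR cannot replace it.

Two questions remain. One is whether likelihood-based models with shock-dependent errors admit a similarly explicit classification. The other is how the different backshifted VARs that share an LP estimand compare in small samples.

# Appendices

## A Proof of Theorem 1: Sufficiency

Suppose (B1) and (B2) hold for some $K$, and let $0\le h\le K$. Apply (B2) to each entry of $m_h$. Let $A_h$ be the resulting vector of shock features at date zero, and let $\Gamma_{h,k}$ be the slope matrix on $Y_{h-k}$. The slopes and the term $d$ are $\mathcal F_{-1}$-measurable.

Shock features dated after zero have mean zero given $\mathcal F_0$, both in the economy and in the simulation. Hence

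$$R_h=A_h+\sum_{k=1}^h\Gamma_{h,k}R_{h-k}. \tag{3}$$

Each $a\in\mathcal A_0$ is orthogonal to later shock features and to $\mathcal F_{-1}$-measurable features. By (B1), it is also orthogonal to $u_h$. Subtracting (3) from $Y_h=m_h+u_h$ therefore gives

$$\mathbb E_P[a(Y_h-R_h)]=\sum_{k=1}^h\mathbb E_P[a\,\Gamma_{h,k}(Y_{h-k}-R_{h-k})]. \tag{4}$$

Now assume (B3) as well. By induction on $h$, (3) shows that the entries of $R_h$ lie in $\mathcal A_0$. The entries of $a\Gamma_{h,k}$ also lie in $\mathcal A_0$, so (4) vanishes by induction. Thus $R_h=\Pi^P_{\mathcal A_0}Y_h$, and (c) implies (b).

If variable $i$ is unaffected, $X_0$ is independent of $(Y_{i,h},\mathcal F_{-1})$. Then $Y_{i,h}$ is orthogonal to every shock feature at date zero. So (b) implies (a). ∎

## B Test Economies

The necessity proofs perturb Gaussian autoregressions in two ways. The first lets the shock change the distribution of the variables other than $i$. The second lets those variables carry news about variable $i$. Variable $i$ remains unaffected throughout.

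*Benchmarks.* For $\mu\in\mathbb R^n$ and $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ with $|\delta_j|<1$, the benchmark $P_0$ is

$$Y_t=\mu+\Delta(Y_{t-1}-\mu)+e_t, \tag{5}$$

where $e_t$ is i.i.d. $N(0,I_n)$ and independent of the shocks. *White noise* is the case $\mu=0$, $\Delta=0$. Write $\mathbb E_0$ for expectation under $P_0$.

Let $\mathcal S$ be the space of $P_0$-square-integrable functions of $(X_0,\mathcal F_{-1})$ with mean zero given $\mathcal F_{-1}$. By Assumption 3(ii), applied to a constant sequence, the VAR fitted to $P_0$ is $P_0$ itself. Hence $\mathcal R_{P_0}$ is the orthogonal projection on $\mathcal S$, which I denote by $\mathcal R_0$.

*Tilts.* Fix a variable $i$, and let $e_{-i,t}$ collect the other entries of $e_t$. A *tilt at date $r$* is a Borel function $q_r$ of finitely many $(X_s,e_s)$, $s\le r$, that satisfies $|q_r|\le1/2$ and integrates to zero over $e_{-i,r}$ under the Gaussian law. Write $q_s$ for its shift to date $s$.

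By approximation, a square-integrable $G$ is $P_0$-orthogonal to all tilts at date $r$ if and only if $\mathbb E_0[G\mid\mathcal F_r]$ does not depend on $e_{-i,r}$.

*Triggers.* Toss i.i.d. coins, independently of everything else. Set $T_t=1$ if the coin shows heads at date $t$ and tails at the previous $M$ dates, and set $T_t=0$ otherwise. Dates with $T_t=1$ are *triggers*. They are more than $M$ periods apart, and their probability can be any sufficiently small positive number.

*Tilted economies.* Given a tilt $q$ and triggers with probability $\lambda$, define $P^q$ by (5) with one change. Given $X_t$, $e_{i,t}$, the triggers and the past, draw $e_{-i,t}$ from the Gaussian density multiplied by $1+T_tq_t$. Take $M$ larger than $p+H+1$ plus the number of lags in $q$.

**Lemma 1.** *$P^q$ is an economy in which variable $i$ is unaffected and $e_{i,t}$ is independent of $(X_t,\mathcal F_{t-1})$. Suppose that $P_0$ is white noise, or that $q_t$ also integrates to zero over $X_t$. Then, for every polynomially bounded function $G$ of the data at dates $-p,\dots,H$,*

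$$\mathbb E_{P^q}[G]=\mathbb E_0[G]+\lambda\sum_{s=-p}^H\mathbb E_0[q_sG]. \tag{6}$$

*Proof.* At a trigger, the earlier innovations entering $q_t$ are untilted. So $e_t$ is a function of finitely many current and past shocks and independent draws. Its conditional density lies between $1/2$ and $3/2$ times the Gaussian density, which gives Assumption 1. The process $Y_i$ is unchanged.

For (6), condition on the triggers. At most one falls in the window $-p,\dots,H$, even after the window is extended backward by the lags in $q$. Under white noise, earlier triggers are irrelevant. In the other case they matter only through the value of $Y$ just before the window or its extension. That value has its benchmark law, because integrating out each $X_t$ shows that the $e_t$ are still i.i.d. Gaussian.

Thus $G$ has mean $\mathbb E_0[(1+q_s)G]$ if there is a trigger at a date $s$ in the window. It has mean $\mathbb E_0[G]$ if there is none. ∎

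For $0\le h\le H$, define

$$\mathcal N=\{v\in\mathcal V_h:\ \mathbb E_0[v\mid\mathcal F_r]\text{ does not depend on }e_{-i,r}\text{ for }-1\le r<h\}.$$

The next lemma shows that the regressors orthogonal to $\mathcal N$ must have zero simulated response. The reason is that news can bring them into the equation of an unaffected variable.

**Lemma 2.** *Let $P=P^q$, possibly with $q=0$. Assume one of the following.*

*(I) Under $P$, the residual is $N(0,I_n)$ and independent of the past.*

*(II) For each $v\in\mathcal V_h$, the response of $v$ is given in all economies by one polynomial in the least-squares coefficients, and the coefficients of this polynomial are features.*

*Let $\phi\in\mathcal V_h$ and $\zeta=\phi-\Pi^P_{\mathcal N}\phi$. If the VAR preserves the null, then $\mathcal R_P\zeta=0$. If it does so on average, then $\mathbb E_P[X_0\mathcal R_P\zeta]=0$.*

*Proof.* Fix $-1\le r<h$ and a tilt $b_r$. Choose $L$ larger than $p+H+1$ plus the number of lags in $b$. Take a second, independent trigger process with probability $\epsilon$ and gaps longer than $2L$.

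Run the economy $P$. Around each new trigger $s$, overwrite $Y_{-i,t}$ for $|t-s|\le L$ with a fresh stationary stretch of the benchmark process for those variables. Draw that stretch's innovation at date $s$ from the Gaussian density multiplied by

$$1+\operatorname{sgn}(e_{i,s+h-r})\,b_s .$$

Here $b_s$ is evaluated at the actual shocks, the actual $e_i$ and the fresh innovations. Overwriting has no effect on other dates.

The construction uses no future shocks. It uses finitely many leads of the other draws, which can be absorbed by redating $U_t$. Every finite stretch has a density, and this density is positive because the stretch escapes overwriting with positive probability. We obtain an economy $P_\epsilon$ in which variable $i$ is unaffected. A fixed window is overwritten with probability $O(\epsilon)$, so $P_\epsilon\to P$ as $\epsilon\to0$.

Let $v\in\mathcal V_h$, and condition on both trigger processes. Without a new trigger at date $r$, $e_{i,h}$ is independent of $v$. With one, all lagged arguments of $v$ lie in the fresh stretch. Since $\Delta$ is diagonal, the relevant law then has density $1+\operatorname{sgn}(e_{i,h})b_r$ relative to $P_0$. Writing $\kappa=\sqrt{2/\pi}$, we get

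$$\mathbb E_{P_\epsilon}[e_{i,h}v]=\epsilon\kappa\,\mathbb E_0[b_rv].$$

The fitted mean of variable $i$ at date $h$ is therefore $\mu_i+\delta_i(Y_{i,h-1}-\mu_i)+\epsilon\kappa\zeta_\epsilon$. Here $\zeta_\epsilon\in\mathcal V_h$ solves $\mathbb E_{P_\epsilon}[\zeta_\epsilon v]=\mathbb E_0[b_rv]$ for all $v\in\mathcal V_h$. Under $P_\epsilon$,

$$R_{i,h}=\delta_iR_{i,h-1}+\epsilon\kappa\,\mathcal R_{P_\epsilon}\zeta_\epsilon .$$

Null preservation gives $\mathcal R_{P_\epsilon}\zeta_\epsilon=0$. Its averaged version gives $\mathbb E_{P_\epsilon}[X_0\mathcal R_{P_\epsilon}\zeta_\epsilon]=0$.

Let $\epsilon\to0$ along a sequence. The Gram matrices and least-squares coefficients converge. So $\zeta_\epsilon\to\zeta_b$, where $\mathbb E_P[\zeta_bv]=\mathbb E_0[b_rv]$ for all $v\in\mathcal V_h$.

Moreover, $\mathcal R_{P_\epsilon}\zeta_\epsilon\to\mathcal R_P\zeta_b$ almost everywhere, with a common polynomial bound. Under (II) this is immediate. Under (I), Assumption 3(ii) makes each simulated transition converge in total variation, with uniform polynomial bounds on its moments. The claim follows by integrating backward from date $h$ to date zero.

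Both conclusions therefore hold for $\zeta_b$. An element of $\mathcal V_h$ is $P$-orthogonal to every $\zeta_b$, as $b$ and $r$ vary, exactly when it lies in $\mathcal N$. So the $\zeta_b$ span the orthogonal complement of $\mathcal N$ in $\mathcal V_h$, which contains $\zeta$. ∎

**Lemma 3.** *Suppose the VAR preserves the null on average. For every benchmark, $1\le h\le H$ and $\phi\in\mathcal V_h$, the forecast $\mathbb E_0[\phi\mid\mathcal F_0]$ is affine in $Y_0$ given $(X_0,\mathcal F_{-1})$.*

*Proof.* Use induction on $h$. Consider a tilt $q_0=f(X_0)g(e_0)b$ with bounded factors. Here $f$ has mean zero, $b$ depends on finitely many earlier $(X_s,e_s)$, and

$$\mathbb E_0[g(e_0)\mid e_{i,0}]=0,\qquad\mathbb E_0[g(e_0)e_0]=0. \tag{7}$$

Under $P=P^q$, $e_t$ has mean zero given $(X_t,\mathcal F_{t-1})$ by (7). It is $N(0,I_n)$ given $\mathcal F_{t-1}$, because $f$ has mean zero. So the fitted VAR is the benchmark, (I) holds, and $\mathcal R_P=\mathcal R_0$.

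Let $\zeta=\phi-\Pi^P_{\mathcal N}\phi$ and $z=\zeta-\mathcal R_0\zeta$. Since $X_0\in\mathcal N$, we have $\mathbb E_P[X_0\zeta]=0$. Together with Lemma 2, this gives $\mathbb E_P[X_0z]=0$. By (6),

$$0=\mathbb E_0[X_0z]+\lambda\sum_s\mathbb E_0[q_sX_0z].$$

All terms except the one with $s=0$ vanish:

- The first term and those with $s<0$ vanish because $z$ is orthogonal to $\mathcal S$.
- For $1\le s<h$, $\mathbb E_0[z\mid\mathcal F_s]$ is affine in $e_s$ by the induction hypothesis for $h-s$, so (7) applies.
- For $s\ge h$, $z$ does not involve $e_s$.

In the remaining term, $z$ can be replaced by $\phi$, because $\mathbb E_0[\phi-z\mid\mathcal F_0]$ does not depend on $e_{-i,0}$. Hence

$$\mathbb E_0[f(X_0)\,b\,X_0J_g]=0,\qquad J_g\equiv\mathbb E_0[g(e_0)\phi\mid X_0,\mathcal F_{-1}].$$

The products $f(X_0)b$ span a dense subspace of $\mathcal S$, so $X_0J_g$ does not depend on $X_0$. By dominated convergence, $J_g$ is continuous in $X_0$. Evaluating $X_0J_g$ at $X_0=0\in I$ shows that $J_g=0$.

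Bounded functions satisfying (7) are dense among the square-integrable ones that do, since the second condition adds only finitely many linear constraints. Take a countable dense family of them. It follows that, for almost every shock and history, $\mathbb E_0[\phi\mid\mathcal F_0]$ is a function of $e_{i,0}$ plus a linear function of $e_0$. This holds for both $i=1$ and $i=2$, so the forecast is affine. ∎

**Lemma 4.** *Suppose the VAR preserves the null on average. Let $1\le h\le H$, and let $\phi\in\mathcal V_h$ have the form*

$$\phi=\sum_{s=1}^h\alpha_s+\sum_{s=1}^{h-1}\beta_s'Y_s+d, \tag{8}$$

*where $\alpha_s$ is a shock feature at date $s$, and $\beta_s$ and $d$ are $\mathcal F_0$-measurable features. Then the $\beta_s$ do not depend on $Y_0$, and $d=\beta_0'Y_0+c$ for features $\beta_0$ and $c$ of $(X_0,\mathcal F_{-1})$.*

*Proof.* By Lemma 3,

$$\sum_{s=1}^{h-1}\sum_{j=1}^n\beta_{s,j}\,(\mu_j-\mu_j\delta_j^s+\delta_j^sY_{j,0})+d$$

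is affine in $Y_0$ for every benchmark. This is a polynomial in $(\mu,\delta)$, so each of its coefficients is affine in $Y_0$. The coefficients include $d$, $-\beta_{s,j}$ and $\beta_{s,j}Y_{j,0}$. The last two can both be affine only if $\beta_{s,j}$ does not depend on $Y_0$.

Finally, $c$ and $\beta_0$ are the standard Gaussian integrals of $d$ and $Y_0d$ over $Y_0$. They are therefore features. ∎

## C Proof of Theorem 1: Necessity

Assume that the VAR preserves the null. I show by induction that it is $h$-backshifted for $h=0,\dots,H$. The benchmark is now white noise. Norms and projections without a superscript refer to it.

**Step 1: Two expansions.** Fix $j\ne i$ and $r\in\{-1,0\}$ with $r<h$. Let $b$ be a bounded function of finitely many observations dated $r$ or earlier, and suppose it does not involve $Y_{-i,r}$. Let $P=P^q$ with

$$q_r=\frac{\eta}{\kappa\lambda}\operatorname{sgn}(Y_{j,r})\,b,$$

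where $\lambda$ is fixed and $\eta\to0$.

For $v\in\mathcal N$, apply (6) to $Y_{j,r}v$. The terms with $s>r$ vanish because $\mathbb E_0[v\mid\mathcal F_s]$ does not involve $Y_{j,s}$. In the other terms, replace $v$ by $\mathbb E_0[v\mid\mathcal F_r]$ and integrate over $Y_{j,r}$. Only $s=r$ contributes, and $\mathbb E_P[Y_{j,r}v]=\eta\,\mathbb E_0[bv]$. The Gram matrices converge by (6), so

$$\Pi^P_{\mathcal N}Y_{j,r}=\eta\,\Pi_{\mathcal N}b+o(\eta). \tag{9}$$

Now suppose that $r=0$ and $b$ does not involve $Y_0$. Then (6) gives $\mathbb E_P[Y_0v]=\eta\,\iota_j\mathbb E_0[bv]$ for $v\in\mathcal V_0$, where $\iota_j$ is the $j$th unit vector. Hence

$$m_0=\eta\,\iota_j\Pi_{\mathcal V_0}b+o(\eta). \tag{10}$$

All remainders in this appendix lie in fixed finite-dimensional spaces.

**Step 2: The case $h=0$.** On $\mathcal V_0$ we have $\mathcal R_P=D_0$, so (II) holds. Lemma 2 gives

$$D_0\phi=D_0\Pi^P_{\mathcal N}\phi\qquad\text{for all }\phi\in\mathcal V_0.$$

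In particular, $D_0\mathcal V_0=D_0\mathcal N$. Taking $\phi=Y_{j,-1}$ and using (9) with $r=-1$ gives $D_0\Pi_{\mathcal N}b=0$. By truncation, this extends to square-integrable $b$.

Let $v\in\mathcal N$. Then $\bar v=\mathbb E_0[v\mid\mathcal F_{-1}]$ is an admissible choice of $b$. So $\bar v-\Pi_{\mathcal N}\bar v$ is $\mathcal F_{-1}$-measurable as well as orthogonal to $\mathcal N$. Therefore

$$\|\bar v-\Pi_{\mathcal N}\bar v\|^2=\mathbb E_0[(\bar v-\Pi_{\mathcal N}\bar v)\bar v]=\mathbb E_0[(\bar v-\Pi_{\mathcal N}\bar v)v]=0.$$

Hence $D_0v=v-\bar v$ lies in $\mathcal V_0$. The VAR is $0$-backshifted with $\mathcal A_0=D_0\mathcal V_0$.

**Step 3: The induction identity.** Suppose the VAR is $(h-1)$-backshifted, where $1\le h\le H$. Then every $\phi\in\mathcal V_h$ has the form (8) with $\alpha_s\in\mathcal A_s$.

The slopes $\beta_1,\dots,\beta_{h-1}$ do not depend on $Y_0$, by Lemma 4. They do not depend on $X_0$, by Section 3.3. So they are $\mathcal F_{-1}$-measurable. Writing $d=\beta_0'Y_0+c$ as in Lemma 4, we have in every economy

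$$\mathcal R_P\phi=\sum_{s=1}^{h-1}\beta_s'R_s+D_0(\beta_0'm_0)+\mathcal R_0\phi,\qquad\mathcal R_0\phi=D_0c.$$

The responses $R_s$ obey (3), so (II) holds.

Let $P$ be a tilted white-noise economy. The fitted mean of variable $i$ is zero, so $R_{i,s}=0$. For $v\in\mathcal N$, the slopes on $Y_{-i,s}$ vanish for $0\le s<h$, by the definition of $\mathcal N$. Hence $\mathcal R_Pv=\mathcal R_0v$ on $\mathcal N$. Lemma 2 now gives

$$\sum_{s=1}^{h-1}\beta_s'R_s+D_0(\beta_0'm_0)=\mathcal R_0\Pi^P_{\mathcal N}\phi-\mathcal R_0\phi. \tag{11}$$

For $q=0$ the left side vanishes, so $\mathcal R_0\mathcal V_h=\mathcal R_0\mathcal N$.

**Step 4: The shock features.** Put $\phi=Y_{j,0}$ in (11), and use (9) and (10). This gives $D_0\Pi_{\mathcal V_0}b=\mathcal R_0\Pi_{\mathcal N}b$. By Step 2 and approximation,

$$\Pi_{\mathcal A_0}b=\mathcal R_0\Pi_{\mathcal N}b\qquad\text{for all }b\in\mathcal S. \tag{12}$$

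For $b\in\mathcal A_0$, (12) implies $\|b\|\le\|\Pi_{\mathcal N}b\|$, so $b\in\mathcal N$. Thus $\mathcal A_0\subseteq\mathcal V_h$, which completes (B1). It also follows that $\mathcal A_0\subseteq\mathcal R_0\mathcal N$.

Next, let $b=\mathcal R_0v$ with $v\in\mathcal N$, and suppose $b$ is orthogonal to $\mathcal A_0$. Taking the inner product of (12) with $b$ gives $\|\Pi_{\mathcal N}b\|^2=0$. Then $\|b\|^2=\mathbb E_0[bv]=0$.

Hence $\mathcal R_0\mathcal V_h=\mathcal R_0\mathcal N=\mathcal A_0$. In particular, $D_0c\in\mathcal A_0$, and the right side of (11) always lies in $\mathcal A_0$.

**Step 5: The slopes.** Take any regressor $v_0\in\mathcal V_0$, with shifts $v_s\in\mathcal V_s$. Bounded functions are dense and $\mathcal V_0$ is finite-dimensional, so some bounded function $b$ of $(X_0,W_{-1})$ has $\Pi_{\mathcal V_0}b=v_0$.

By (10) and (3), $R_s=\eta\,\iota_j\mathcal R_0v_s+o(\eta)$ for $s<h$. Divide (11) by $\eta$ and let $\eta\to0$:

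$$\sum_{s=1}^{h-1}\beta_{s,j}\,\mathcal R_0v_s+D_0(\beta_{0,j}v_0)\in\mathcal A_0. \tag{13}$$

First take $v_0=1$ or $v_0\in\mathcal A_0$. The sum vanishes, so $D_0(\beta_{0,j}v_0)\in\mathcal A_0$. Fix a history, and regard the constants and the members of $\mathcal A_0$ as functions of $X_0$. For almost every history, multiplication by $\beta_{0,j}$ preserves their finite-dimensional span.

The powers of $\beta_{0,j}$ are then linearly dependent as functions of $X_0$, so it takes finitely many values on $I$. By continuity, it is constant in $X_0$. Hence $\beta_{0,j}$ is $\mathcal F_{-1}$-measurable, and $\beta_{0,j}\mathcal A_0\subseteq\mathcal A_0$.

Now fix $1\le l<h$ and $a_0\in\mathcal A_0$, with shifts $a_t$, and take $v_t=a_{t-l}$. Then $\mathcal R_0v_s$ equals $a_0$ for $s=l$ and zero otherwise. The last term in (13) vanishes. Thus $\beta_{l,j}\mathcal A_0\subseteq\mathcal A_0$.

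Since $n\ge2$, every $j$ differs from some $i$, so these conclusions hold for all entries of the slopes. Writing $c=D_0c+(c-D_0c)$ gives (B2) with $K=h$. The inclusions just proved, together with the induction hypothesis, give (B3). ∎

## D Proof of Theorem 2

*(a) implies (c).* Apply Lemma 4 to $g$ for $h=1,\dots,H$ in turn, with all $\alpha_s=0$. After step $h$, $g$ is affine in its last $h$ lags, with coefficients that are features of earlier $Y$'s.

*(c) implies (b).* Enlarge $\mathcal A_0$ so that it contains $X_0$. Let $\mathcal C$ consist of the constant one and all entries of the slopes in (c), evaluated at the equation dates $t=0,\dots,H$. This is a finite set of $\mathcal F_{-1}$-measurable features.

Let $\mathcal B^l$ be spanned by the products of an element of $\mathcal A_0$ with $l$ elements of $\mathcal C$. These are nested finite-dimensional spaces of shock features, and $\mathcal B^0=\mathcal A_0$.

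Use as regressors $\mathcal G$, the linear terms in Assumption 2, and the shifts of $\mathcal B^H$ to the dates $t,\dots,t-H$. Use Gaussian errors. Then (B1) and (B2) hold with $\mathcal B^H$ as the space of shock features, so (4) holds for $a\in\mathcal B^H$.

If $a\in\mathcal B^{H-h}$ and $1\le k\le h$, the entries of $a\Gamma_{h,k}$ lie in $\mathcal B^{H-h+k}$. Induction on $h$ in (4) shows that $Y_h-R_h$ is orthogonal to $\mathcal B^{H-h}$, and hence to $\mathcal A_0$.

*(b) implies (a).* Take $\mathcal A_0$ to be the span of $X_0$. Then $\mathbb E_P[X_0R_{i,h}]=\mathbb E_P[X_0Y_{i,h}]$, which is zero for an unaffected variable. ∎

## E Proof of Theorem 3

*Sufficiency.* By Theorem 1, $R_{i,h}$ is linear in $X_0$. Its slope in state $s$ is

$$\mathbb E_P[X_0Y_{i,h}\mid S_{-1}=s]=\tfrac12\,\mathbb E_P[(X_0-\tilde X_0)(Y_{i,h}-\tilde Y_{i,h})\mid S_{-1}=s].$$

Here $\tilde X_0$ is an independent copy of $X_0$, and $\tilde Y_{i,h}$ is the outcome when it replaces $X_0$. The right side averages effects with the weights $(X_0-\tilde X_0)^2/2$, which are nonnegative and have mean one.

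*Necessity.* A VAR that stays in the convex hull preserves the null. By Theorem 1, it is $H$-backshifted and $R_0=\Pi^P_{\mathcal A_0}Y_0$. Let $\Pi$ denote the projection on $\mathcal A_0$ under white noise. The rest of the proof combines the weights of Yitzhaki (1996) with a classical argument about positive projections (see Douglas, 1965).

Let $b=\mathbb I[X_0\ge z]\,\mathbb I[W_{-1}\in B]$, for $z\in I$ and a Borel set $B$. Consider the economy $Y_t=e_t+\iota_1T_tb_t$, where $b_t$ is evaluated at the white-noise data $(X,e)$ and triggers are more than $p$ periods apart. All impact effects are nonnegative, so $R_{1,0}$ is nondecreasing in $X_0$.

In this economy, $\mathbb E_P[Y_{1,0}a]=\lambda\,\mathbb E_0[ba]$ for $a\in\mathcal A_0$. Hence $R_{1,0}/\lambda\to\Pi b$ as $\lambda\to0$, and $\Pi b$ is nondecreasing in $X_0$.

For a function $v\in\mathcal S$ of $(X_0,W_{-1})$, define

$$\omega_v(z,w)=\int\mathbb I[x\ge z]\,v(x,w)\,F(dx).$$

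If $k\in\mathcal A_0$ is nondecreasing in the shock, Fubini's theorem gives

$$\mathbb E_0[vk]=\mathbb E_0\!\int_I\omega_v(z,W_{-1})\,k(dz,W_{-1}). \tag{14}$$

Suppose $\omega_v\ge0$. Applying (14) with $k=\Pi b$ gives

$$\mathbb E_0\big[\mathbb I[W_{-1}\in B]\,\omega_{\Pi v}(z,W_{-1})\big]=\mathbb E_0[b\,\Pi v]=\mathbb E_0[v\,\Pi b]\ge0$$

for all $z$ and $B$. So $\omega_v\ge0$ implies $\omega_{\Pi v}\ge0$.

For $a\in\mathcal A_0$, put $a^\dagger(x,w)=\operatorname{sgn}(\omega_a(x,w))\,a(x,w)$. The function $\omega_a$ is absolutely continuous in $z$ and vanishes at both ends of $I$. The chain rule therefore gives $a^\dagger\in\mathcal S$ and $\omega_{a^\dagger}=|\omega_a|$.

Applying the preceding implication to $a^\dagger\pm a$ yields $\omega_{\Pi a^\dagger}\ge|\omega_a|$. By (14) with $k=X_0\in\mathcal A_0$, both sides integrate to $\mathbb E_0[X_0a^\dagger]$. They are therefore equal.

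Since $\omega_{X_0}>0$ on $I$, the functions $\omega_a/\omega_{X_0}$ form a finite-dimensional space that contains the constants and is closed under absolute values. Each member $f$ takes finitely many values, since otherwise the functions $\max(f-y,0)$, $y\in\mathbb R$, would span an infinite-dimensional space. The space then contains the indicators of the level sets of its members and of their intersections. So it is spanned by the indicators of a finite partition.

These indicators are continuous in $z\in I$, so they depend on $w$ alone. Finally, $\omega_a=\mathbb I[w\in B]\,\omega_{X_0}$ implies $a=\mathbb I[W_{-1}\in B]X_0$. This gives the stated form of $\mathcal A_0$. ∎
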